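\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}

\begin{document}

\title{Regular and Irregular Identification: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the proof of Escanciano's characterization of
identification in linear nonparametric models. A continuous linear functional
is regularly identified, irregularly identified or unidentified according as
its Riesz representer lies in the range of the adjoint score operator, only in
the closure of that range, or outside the closure. Existing proofs use
orthogonality for the closure and a second argument for the range itself. I
show that the second argument is unnecessary. Zero Fisher information is also
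a statement about the closure of a subspace, so a single orthogonality fact,
applied twice, proves the whole theorem.

\begin{description}
\item[Keywords:] Irregular Identification; Score Operator; Orthogonality.
\item[\emph{JEL classification:}] C14
\end{description}
\end{abstract}

\section{Introduction}

A researcher interested in one feature of a nonparametric model faces two
questions before estimation. Does the distribution of the data determine that
feature? If so, is the Fisher information for it positive? The second question
matters because zero information rules out regular root-$n$ estimation
(Chamberlain 1986). For linear models, the main theorem of Escanciano (2016,
Theorem 4.1) answers both in terms of the score operator $S$ and the
representer $r_{\phi}$ of the derivative $\dot{\phi}$ of the functional.
Identification holds iff $r_{\phi}$ is in the closure of the range of
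$S^{\ast}$, and it is regular iff $r_{\phi}$ is in the range. His proof
derives the first answer from orthogonality and quotes the second from van der
Vaart (1991).

The starting point of this paper is that both questions concern the equations
\begin{equation}
Sb=0,\qquad\dot{\phi}(b)=1. \label{system}
\end{equation}
Identification fails when they can be solved exactly, and the information is
zero when they can be solved approximately. Zero information therefore says
that the point $(0,1)$ is in the closure of the subspace of pairs
$(Sb,\dot{\phi}(b))$. The point is outside that closure precisely when some
vector $(-g,1)$ is orthogonal to all the pairs, and this orthogonality is the
equation $S^{\ast}g=r_{\phi}$. Van der Vaart's theorem thus follows, in both
directions at once, from the fact that is already needed for identification.
The resulting proof consists of two chains of three equivalences. It uses no
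result beyond the existence of orthogonal projections.

Section \ref{Lit} compares this argument with earlier ones. Section
\ref{Setting} describes the framework and two examples. Section \ref{Linear}
states the theorem and notes how far one of its assumptions can be weakened.
Section \ref{Examples} works out the examples, and Section \ref{Conc} sums up.
All proofs are in the Appendix.

\section{Literature Review}\label{Lit}

The link between identification and information goes back to Rothenberg (1971)
in parametric models. For score operators see Begun, Hall, Huang and Wellner
(1983), and for irregular identification see Chamberlain (1986) and Khan and
Tamer (2010). Severini and Tripathi (2006, 2012) classify linear functionals
in nonparametric instrumental variables regression in the same way as the
theorem studied here.

The harder half of that theorem is the equivalence between positive
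information and the range condition, due to van der Vaart (1991, Theorem 4.1).
Nickl and Paternain (2021) reprove it for compact information operators.
P\'{e}rez-Izquierdo (2026) extends it to normed parameter spaces, by passing
to the quotient by the kernel of $S$ and inverting the score operator there.

The shortest earlier proof that I know comes from operator theory. Positive
information means that $|\dot{\phi}(b)|\leq C\Vert Sb\Vert$ for some $C$ and
all $b$, and this inequality characterizes the range of $S^{\ast}$; see
Sebesty\'{e}n (1983), Sebesty\'{e}n and Tarcsay (2017, Theorem 5.1 and
Corollary 5.2), and the related lemma of Douglas (1966). That proof (a)
obtains the inequality from the range condition by Cauchy--Schwarz. For the
converse, it (b) checks that $Sb\mapsto\dot{\phi}(b)$ is a well-defined
bounded linear functional on the range of $S$, (c) extends it to the closure
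of that range, and (d) represents the extension by the Riesz theorem. To reach
Escanciano's theorem one must still add the orthogonality argument for
identification. The proof below keeps only this last argument, and a second
use of it replaces (a)--(d).

The devices involved are classical. Studying an operator through the
orthogonal complement of its graph is the method of von Neumann (1932). In the
language of linear relations, the second chain below is a scalar case of the
identity between the multivalued part of the closure and the orthogonal
complement of the domain of the adjoint; see Hassi, Sebesty\'{e}n, de Snoo and
Szafraniec (2007). Adding a coordinate for the objective is standard in
Farkas-type theorems (e.g. Duffin 1956). In statistics, the efficient score of
Begun et al. (1983) also expresses information as a distance to a subspace,
once the parameter is split into an interest and a nuisance part. Nickl and
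Paternain (2021, Section 2.5) adjoin a noisy observation of the functional to
the data, for the different purpose of proving a minimax bound. What I have
not seen elsewhere is the use of the graph method to obtain both halves of the
identification theorem from one fact.

\section{Setting and Examples}\label{Setting}

Let $\Lambda$ be a subset of a real Hilbert space
$(\HH,\langle\cdot,\cdot\rangle_{\HH})$. Each $\lambda\in\Lambda$ indexes a
probability density $f_{\lambda}$ with respect to a $\sigma$-finite measure
$\mu$. An observation has distribution $\mathbb{P}$, with density
$f_{\lambda_{0}}$ for some $\lambda_{0}\in\Lambda$. The target is
$\phi(\lambda_{0})$, where $\phi:\Lambda\rightarrow\mathbb{R}$ is
known.\bigskip

\noindent\textbf{Definition (Identification)}: The value $\phi(\lambda_{0})$
is \emph{identified} if $\phi(\lambda)=\phi(\lambda_{0})$ for every
$\lambda\in\Lambda$ with $f_{\lambda}=f_{\lambda_{0}}$ $\mu$-a.e. An
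identified value is \emph{regularly} identified if the information $I_{\phi}$
in (\ref{Fisher}) below is positive, and \emph{irregularly} identified if
$I_{\phi}=0$.\bigskip

Two examples serve as illustrations. Neither is needed in the proofs.\bigskip

\noindent\textbf{Example 1}: \textit{A Cosine Series}. Let $\mu$ be Lebesgue
measure on $[0,1]$, let $\Lambda$ be the open unit ball of $\HH=\ell_{2}$, and
let $\lambda_{0}=0$. For $\lambda=(\lambda_{1},\lambda_{2},\ldots)$ put
\[
f_{\lambda}(z)=1+\sum_{j\geq2}2^{-j}\lambda_{j}\psi_{j}(z),\qquad
\psi_{j}(z)=\sqrt{2}\cos(\pi jz).
\]
The series integrates to zero and is at most $\sqrt{2}/2$ in absolute value,
so $f_{\lambda}$ is a density. All three cases of the theorem occur in this
model. $\blacktriangle$\bigskip

\noindent\textbf{Example 2}: \textit{A Restricted Cosine Series}. Keep the
same densities, but admit only those $\lambda$ in the ball that have finitely
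many nonzero entries and satisfy $\lambda_{1}=\sum_{j\geq2}\lambda_{j}$. This
model shows why the domain of the score operator matters. $\blacktriangle$

\section{Linear Nonparametric Models}\label{Linear}

Write $L_{2}=L_{2}(\mathbb{P})$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\Vert\cdot\Vert$. The symbols $\Nul$ and
$\Ran$ denote kernel and range, and a bar denotes norm closure. Let
$B_{0}=\{\lambda-\lambda_{0}:\lambda\in\Lambda\}$ and let $T$ be its linear
span. For $b\in B_{0}$ set
\[
\dot{\phi}(b)=\phi(\lambda_{0}+b)-\phi(\lambda_{0}),\qquad
Sb=\frac{f_{\lambda_{0}+b}-f_{\lambda_{0}}}{f_{\lambda_{0}}}
\,1(f_{\lambda_{0}}>0).
\]
The hypotheses are those of Escanciano (2016).\bigskip

\noindent\textbf{Assumption 1}: (i) $\dot{\phi}$ extends to a linear map
$T\rightarrow\mathbb{R}$; (ii) $S$ extends to a linear map
$T\rightarrow L_{2}$; (iii) every $b\in\Nul(S)$ satisfies $cb\in B_{0}$ for
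some real $c\neq0$; (iv) both linear maps are continuous.\bigskip

\noindent Following the convention that he adopts for this theorem, $S$ and
$\dot{\phi}$ are extended by continuity to $\overline{T}$, and $\Nul(S)$ is
the kernel in $\overline{T}$. The adjoint
$S^{\ast}:L_{2}\rightarrow\overline{T}$ and the representer
$r_{\phi}\in\overline{T}$ are defined by
\begin{equation}
\langle S^{\ast}g,b\rangle_{\HH}=\langle g,Sb\rangle,\qquad
\langle r_{\phi},b\rangle_{\HH}=\dot{\phi}(b),\qquad
b\in\overline{T},\ g\in L_{2}. \label{defs}
\end{equation}
The Fisher information for $\phi$ is
\begin{equation}
I_{\phi}=\inf\left\{\frac{\Vert Sb\Vert^{2}}{\dot{\phi}(b)^{2}}:
b\in T,\ 0<|\dot{\phi}(b)|\leq1\right\}, \label{Fisher}
\end{equation}
with $\inf\emptyset=\infty$.

\begin{theorem}[Escanciano]\label{Main}
Let Assumption 1 hold. Then $\phi(\lambda_{0})$ is
\begin{enumerate}
\item[(i)] regularly identified iff $r_{\phi}\in\Ran(S^{\ast})$;
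\item[(ii)] irregularly identified iff
$r_{\phi}\in\overline{\Ran(S^{\ast})}\setminus\Ran(S^{\ast})$;
\item[(iii)] unidentified iff $r_{\phi}\notin\overline{\Ran(S^{\ast})}$.
\end{enumerate}
\end{theorem}

\noindent The proof asks twice whether a point can be separated from a
subspace by an orthogonal vector. A vector that separates $r_{\phi}$ from
$\Ran(S^{\ast})$ is a solution of (\ref{system}), and it shows that
identification fails. A vector that separates $(0,1)$ from the pairs
$(Sb,\dot{\phi}(b))$ has the form $(-g,1)$ with $S^{\ast}g=r_{\phi}$, and it
shows that the information is positive.\bigskip

\noindent\textbf{Remark 1}: The argument for the information needs no topology
on $T$ until the adjoint is introduced. For any real vector space $T$ and any
linear maps $S:T\rightarrow L_{2}$ and $\dot{\phi}:T\rightarrow\mathbb{R}$,
the first two equivalences in (\ref{chain2}) show that $I_{\phi}>0$ iff
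$\dot{\phi}=\langle g,S\,\cdot\,\rangle$ for some $g\in L_{2}$. They therefore
also prove Theorem 4.1 of P\'{e}rez-Izquierdo (2026).\bigskip

Assumption 1(iii) enters the proof only once, and Escanciano (2016, Remarks 2
and 3) already discusses doing without it. The next result gives the weakest
condition that can take its place for all functionals simultaneously, namely
\begin{equation}
B_{0}\cap\Nul(S)\text{ spans a dense subspace of }\Nul(S). \label{dense}
\end{equation}

\begin{proposition}\label{Weak}
Let Assumption 1(i), (ii) and (iv) hold. If (\ref{dense}) holds, so do the
conclusions of Theorem \ref{Main}. If (\ref{dense}) fails, some continuous
linear functional is identified although its representer is outside
$\overline{\Ran(S^{\ast})}$.
\end{proposition}

\section{Examples}\label{Examples}

\subsection{A Cosine Series}

In Example 1, $T=\ell_{2}$, $Sb=\sum_{j\geq2}2^{-j}b_{j}\psi_{j}$, and
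Assumption 1 holds. Since the $\psi_{j}$ are orthonormal,
\[
\Ran(S^{\ast})=\Big\{r:r_{1}=0,\ \sum_{j\geq2}4^{j}r_{j}^{2}<\infty\Big\},
\qquad\overline{\Ran(S^{\ast})}=\{r\in\ell_{2}:r_{1}=0\}.
\]
Let $e_{j}$ be the $j$th unit vector. The functional
$\phi(\lambda)=\lambda_{1}$ is unidentified, and $b=e_{1}$ solves
(\ref{system}) exactly. The functional
$\phi(\lambda)=\sum_{j\geq2}\lambda_{j}/j$ is irregularly identified. Here
(\ref{system}) has no solution, but for $j\geq2$ the direction $b=je_{j}$ has
$\dot{\phi}(b)=1$ and $\Vert Sb\Vert=j2^{-j}\rightarrow0$. Finally,
$\phi(\lambda)=\lambda_{2}$ is regularly identified, with separating vector
$(-4\psi_{2},1)$.

\subsection{A Restricted Cosine Series}

In Example 2, $T$ is spanned by the vectors $e_{1}+e_{j}$, $j\geq2$. An
$x\in\ell_{2}$ orthogonal to all of them has $x_{j}=-x_{1}$ for every
$j\geq2$, and so is zero. Hence $\overline{T}=\ell_{2}$, and $S^{\ast}$ is the
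same as before. On $T$, however, $S$ is injective, because $Sb=0$ gives
$b_{j}=0$ for $j\geq2$, and then the restriction gives $b_{1}=0$. Thus
$\phi(\lambda)=\lambda_{1}$ is now identified, although
$r_{\phi}=e_{1}\notin\overline{\Ran(S^{\ast})}$. Assumption 1(iii) would hold
trivially here if it referred to the kernel in $T$. The convention that the
kernel is taken in $\overline{T}$ is therefore needed for Theorem \ref{Main}
to be true, whatever the proof.

\section{Conclusions}\label{Conc}

Lack of identification and lack of information are the exact and the
approximate solvability of one pair of linear equations. Seen this way, the
classification of linear functionals needs one orthogonality fact and no
separate theorem on the range of an adjoint. The argument for the information
involves only the linear maps $S$ and $\dot{\phi}$, so it applies equally to
the derivatives of a nonlinear model. Linearity of the model itself is used
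only to connect the kernel of $S$ with observational equivalence.

\section{Appendix: Proofs of Main Results}

\noindent\textbf{Proof of Theorem \ref{Main}}: For a linear subspace $V$ and a
point $x$ of a real Hilbert space,
\begin{equation}
x\notin\overline{V}\iff\text{some }y\perp V\text{ has inner product }1
\text{ with }x. \label{fact}
\end{equation}
Indeed, if $x\notin\overline{V}$, take $y=u/\Vert u\Vert^{2}$, where $u\neq0$
is $x$ minus its orthogonal projection on $\overline{V}$. Conversely,
$y\perp V$ implies $y\perp\overline{V}$.\medskip

\emph{Identification.} For $b\in B_{0}$, $Sb=0$ means that
$f_{\lambda_{0}+b}=f_{\lambda_{0}}$ $\mu$-a.e. on $\{f_{\lambda_{0}}>0\}$.
This is the same as equality $\mu$-a.e., since both densities integrate to
one. So $\phi(\lambda_{0})$ is unidentified iff some $b\in B_{0}$ has $Sb=0$
and $\dot{\phi}(b)\neq0$. Therefore
\begin{equation}
\begin{aligned}
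\phi(\lambda_{0})\text{ is unidentified}
&\iff\text{some }b\in\overline{T}\text{ has }Sb=0\text{ and }\dot{\phi}(b)=1\\
&\iff\text{some }b\in\overline{T}\text{ has }b\perp\Ran(S^{\ast})
\text{ and }\langle r_{\phi},b\rangle_{\HH}=1\\
&\iff r_{\phi}\notin\overline{\Ran(S^{\ast})}.
\end{aligned}\label{chain1}
\end{equation}
The first equivalence rescales $b$, by $1/\dot{\phi}(b)$ in one direction and
by the $c$ of Assumption 1(iii) in the other. The second is (\ref{defs}), and
the third is (\ref{fact}) in $\overline{T}$.\medskip

\emph{Information.} Give $L_{2}\times\mathbb{R}$ the inner product
$\langle(g,s),(h,t)\rangle=\langle g,h\rangle+st$, and consider the subspace
$V=\{(Sb,\dot{\phi}(b)):b\in T\}$. Then
\begin{equation}
\begin{aligned}
I_{\phi}>0
&\iff(0,1)\notin\overline{V}\\
&\iff\text{some }g\in L_{2}\text{ has }(-g,1)\perp V\\
&\iff r_{\phi}\in\Ran(S^{\ast}).
\end{aligned}\label{chain2}
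\end{equation}
For the first equivalence, rescaling $b$ by $1/\dot{\phi}(b)$ shows that
$I_{\phi}=0$ iff $(Sb_{n},\dot{\phi}(b_{n}))\rightarrow(0,1)$ for some
sequence $b_{n}\in T$. The second is (\ref{fact}) in $L_{2}\times\mathbb{R}$.
For the third, by (\ref{defs}) the condition $(-g,1)\perp V$ reads
$r_{\phi}-S^{\ast}g\perp T$, which for an element of $\overline{T}$ means
$r_{\phi}-S^{\ast}g=0$.\medskip

Statement (\ref{chain1}) is part (iii), and combining it with (\ref{chain2})
gives parts (i) and (ii). $\blacksquare$\bigskip

\noindent\textbf{Proof of Proposition \ref{Weak}}: The preceding proof uses
Assumption 1(iii) only to conclude that, if $\dot{\phi}$ does not vanish on
$\Nul(S)$, then it does not vanish on $B_{0}\cap\Nul(S)$. Since $\dot{\phi}$
is linear and continuous, (\ref{dense}) gives the same conclusion.

If (\ref{dense}) fails, the closed subspace $\Nul(S)$ contains an $r\neq0$
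orthogonal to $B_{0}\cap\Nul(S)$. Put
$\phi(\lambda)=\langle r,\lambda\rangle_{\HH}$, so that $r_{\phi}=r$. Then
$\dot{\phi}$ vanishes on $B_{0}\cap\Nul(S)$, so $\phi(\lambda_{0})$ is
identified. But $r$ is nonzero and orthogonal to $\Ran(S^{\ast})$, and hence
lies outside $\overline{\Ran(S^{\ast})}$. $\blacksquare$

\end{document}
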